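# The relaxation time of the diluted $p$-spin model diverges as a power law at the dynamical transition, for every large enough connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium Glauber dynamics of the Ising $p$-spin model, $p\ge3$, in the paramagnetic state of the infinite regular hypertree of connectivity $c$. For every fixed $c\ge c_0(p)$ we prove that the relaxation time diverges algebraically at the dynamical temperature. Up to constants, the autocorrelation time and the inverse spectral gap lie between $(T-T_{\rm d})^{-3/2}$ and $(T-T_{\rm d})^{-\gamma}$ for some finite $\gamma$. The relaxation takes place in two steps, and the plateau is approached algebraically. The lower bound on the time holds for every $c\ge3$. The upper bound holds for every $c\ge3$ whose point-to-set length is $O((T-T_{\rm d})^{-1/2})$. We prove this static law for large $c$, and it has been observed numerically for $p=c=3$. Without it we obtain a stretched-exponential bound. The main tool is a block decomposition in which rare slow regions are pinned in advance.

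## I. INTRODUCTION

Supercooled liquids, spin glasses and random optimization problems share a characteristic way of slowing down. Correlations first relax to a plateau, and they leave it on a time scale that grows rapidly as the temperature is lowered. Mode-coupling theory predicts that this scale diverges as a power of the distance from a dynamical transition [1]. In fully connected $p$-spin models with continuous variables, the prediction follows from closed equations for the correlation function [2,3].

No such equations are known for discrete variables on sparse graphs. There the transition is located by a static calculation: the point-to-set length $\ell$ diverges at the reconstruction threshold $T_{\rm d}$ of the underlying tree [4,5]. Machado, Mulet and Ricci-Tersenghi [6] showed that a local closure of the master equation detects the two steps of the relaxation but misses the divergence. They repaired it by assuming an effective time scale proportional to $(e-e_{\rm d})^{-\gamma}$, where $e$ is the energy density. This raises a question that is already present in equilibrium. Does the divergence of the point-to-set length really produce a power law in time?

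Montanari and Semerjian [7] proved that the correlation time is at least linear in $\ell$ and at most exponential in the volume of a ball of radius $\ell$. On a tree the second bound is doubly exponential in $\ell$, and the methods of Refs. [8,9] reduce it to $e^{O(\ell)}$. Simulations for $p=c=3$ suggest instead a power law with $\gamma\approx3.2$ [7]. Power laws have been proved at two continuous transitions on trees: by Ding, Lubetzky and Peres for the Ising model [10], and by Cancrini, Martinelli, Roberto and Toninelli for a kinetically constrained model [11]. Recent work on sampling covers the non-reconstruction region of several sparse models [12]. Our concern is the rate of slowing down at the edge of that region.

We prove the power law at the discontinuous transition of the diluted $p$-spin model, for every sufficiently large fixed connectivity. For the other connectivities we reduce it to a static exponent. As in Ref. [10], we cut a tree repeatedly into overlapping blocks. That argument needs estimates for every boundary condition, whereas in a glassy model an atypical boundary can trap a block. Our remedy is to pin, before any cut is made, the few plaquettes that are likely to cause trouble at a later cut. They are so rare that they delay the decay of the point-to-set correlation by at most one generation.

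Section II states the results and Section III collects the static estimates. Section IV bounds the lifetime of the plateau from below. Section V constructs the pinning, and Section VI derives the upper bounds. The static estimates are proved in the Appendices.

## II. THE MODEL AND ITS TIME SCALES

Consider the infinite hypertree in which every spin belongs to $c\ge3$ plaquettes and every plaquette contains $p\ge3$ spins. The Hamiltonian is $-\sum_a\prod_{i\in a}\sigma_i$. We write
$$\theta=\tanh(1/T),\qquad d=c-1,\qquad b=d(p-1).$$

Fix a root spin $o$. Each plaquette $a$ has one parent spin $s_a$, the one closest to $o$. The configuration of its other $p-1$ spins is its *state* $\xi_a$, and their product is $S_a$. These spins are the parent spins of $b$ plaquettes $a'$, the *children* of $a$.

The paramagnetic measure is generated by broadcasting. The spin $\sigma_o$ is uniform, and
$$\mathbb P(\xi_a\mid s_a)=2^{1-p}(1+\theta s_aS_a).$$
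The energy per plaquette is $e=-\theta$, so powers of $T-T_{\rm d}$ and of $e-e_{\rm d}$ are equivalent.

Let $E_i$ and $\operatorname{Var}_i$ be the mean and variance given all spins other than $i$. The heat-bath dynamics has generator $\mathcal L=\sum_i(E_i-1)$ and Dirichlet form $\mathcal D(g)=\sum_i\mathbb E\operatorname{Var}_ig$. For the stationary process, set
$$C(t)=\mathbb E[\sigma_o(0)\sigma_o(t)],\qquad \tau=\int_0^\infty C(t)\,\mathrm dt,\qquad \tau_{\rm rel}=\sup_g\frac{\operatorname{Var}g}{\mathcal D(g)}.$$
The supremum is over nonconstant local functions, so $\tau_{\rm rel}$ is the inverse spectral gap. We have $0\le C(t)\le e^{-t/\tau_{\rm rel}}$ and $\tau\le\tau_{\rm rel}$.

This process is the local limit of the equilibrium dynamics on random regular hypergraphs with planted couplings, since the couplings can be gauged away on a tree. We work on the tree throughout.

The point-to-set correlations of a plaquette and of the root are
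$$q_h=\mathbb E\big[\mathbb E(S_a\mid\text{states $h$ generations below }a)^2\big],$$
$$Q_h=\mathbb E\big[\mathbb E(\sigma_o\mid\text{spins at distance }h+1)^2\big],$$
with $q_0=1$. The dynamical temperature is $T_{\rm d}=\sup\{T:\lim_hq_h>0\}$.

Put $\theta_{\rm d}=\tanh(1/T_{\rm d})$ and $\bar q=(4d\theta_{\rm d}^2)^{-2}$. Appendix A shows that $0<T_{\rm d}<\infty$, and that at $T_{\rm d}$ one has $q_h>\bar q$ for all $h$. The transition is therefore discontinuous. We define
$$\epsilon=T-T_{\rm d},\qquad \ell=\min\{h:q_h\le\bar q\},\qquad q_{\rm EA}=\lim_{h\to\infty}Q_h(T_{\rm d})>0.$$
Replacing $\bar q$ by a smaller positive constant changes $\ell$ by a bounded amount.

**Theorem 1.** *For every $p\ge3$ there is $c_0(p)$ with the following property. For each $c\ge c_0(p)$ there are positive finite constants $K,\gamma,\gamma'$ such that, for $0<\epsilon\le1/K$,*
$$K^{-1}\epsilon^{-1/2}\le\ell\le K\epsilon^{-1/2},\qquad K^{-1}\epsilon^{-3/2}\le\tau\le\tau_{\rm rel}\le K\epsilon^{-\gamma},\tag{1}$$
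*and, for all $t\ge1$,*
$$-K\epsilon^{1/2}-K(t\epsilon^{3/2})^{1/2}\le C(t)-q_{\rm EA}\le Kt^{-\gamma'}.\tag{2}$$
*At $T=T_{\rm d}$ one has $K^{-1}t^{-1}\le C(t)-q_{\rm EA}\le Kt^{-\gamma'}$ for all $t\ge1$.*

Thus $C(t)$ stays at $q_{\rm EA}$ for $1\ll t\ll\epsilon^{-3/2}$, and it has decayed to zero when $t\gg\epsilon^{-\gamma}$.

**Theorem 2.** *Let $p,c\ge3$ be arbitrary. There is $K$ such that the following holds for $0<\epsilon\le1/K$.*

*(i) All the lower bounds in (1) and (2) hold, and $\ell\le K/\epsilon$.*

*(ii) $\tau_{\rm rel}\le\exp\big(K\sqrt{\ell\log\ell}\,\big)$.*

*(iii) If $\ell=O(\epsilon^{-1/2})$ as $\epsilon\downarrow0$, then $\tau_{\rm rel}\le K\epsilon^{-\gamma}$ for some finite $\gamma$.*

The hypothesis in (iii) is the law found numerically for $p=c=3$ in Refs. [6,7]. Parts (i) and (ii) exclude a Vogel–Fulcher divergence $e^{{\rm const}/\epsilon}$ at $T_{\rm d}$ for all $p,c\ge3$.

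From now on $\epsilon>0$ is small. The letter $K$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to constants that depend only on $p$ and $c$. They may change from line to line.

## III. POINT-TO-SET CORRELATIONS NEAR THE TRANSITION

Let $\mathbb T_a$ consist of the state of $a$ and the states of all its descendants. We denote its law given $s_a=s$ by $P_s$, and put $P=\frac12(P_++P_-)$. A function $Y$ of $\mathbb T_a$ sends to the parent spin the *message*
$$u=\theta\,E_P(S_a\mid Y).$$
The law of $Y$ under $P_s$ has density $1+su$ with respect to its law under $P$.

Let $\nu_h$ be the $P$-law of $u$ when $Y$ lists the states $h$ generations below $a$. It is symmetric, with second moment $\theta^2q_h$. Belief propagation gives a recursion $\nu_{h+1}=\mathcal R\nu_h$ and a formula $Q_h=Q(\nu_h)$, both written out in Appendix A.

We compare symmetric laws through
$$I_\nu(x)=\int\frac{u^2}{1-x^2u^2}\,\nu(\mathrm du),\qquad 0\le x\le1,$$
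and write $\nu\preceq\nu'$ if $I_\nu\le I_{\nu'}$ everywhere. This is the "less noisy" order of information theory [13]. Put $I_h=I_{\nu_h}$ and
$$v_h=q_h-q_{h+1}.$$

**Lemma 3.** *The maps $\mathcal R$ and $Q$ are increasing for $\preceq$. Uniformly in $x$ and $h$,*
$$I_h-I_{h+1}\asymp Q_h-Q_{h+1}\asymp v_h>0,\qquad v_{h+1}\lesssim v_h.$$
*For $h\le\ell$ one also has $v_{h+1}\gtrsim v_h$. Finally, $v_0,v_\ell,q_{\ell+1}\gtrsim1$, and $Q_{\ell+j}\lesssim q_{\ell+j}\le2^{-j}$ for $j\ge0$.*

**Proposition 4.** *For all $p,c\ge3$ the following statements hold.*

*(a) If $j\le\ell$, then $v_j\gtrsim(j+1)^{-2}$ and $v_j\gtrsim\epsilon$.*

*(b) If $j\le\ell$ and $j\le i\le j+v_j^{-1/2}/K$, then $v_i\lesssim v_j$.*

*(c) There is $j\le\ell$ with $v_j\lesssim\epsilon$ and $Q_j\ge q_{\rm EA}-K\epsilon$.*

*(d) For small $\delta>0$, at most $2\ell(T+\delta)+1$ indices $h<\ell(T)$ satisfy $v_h(T)\ge K\delta$.*

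*(e) Let $H\le\ell$ be large. Suppose that symmetric laws $\tilde\nu_h$ on $[-\theta,\theta]$ satisfy $\tilde\nu_0=\nu_0$ and $\|\tilde\nu_{h+1}-\mathcal R\tilde\nu_h\|_{\rm TV}\le H^{-4}$ for $h<j$, where $1\le j\le H$. Then $\tilde\nu_j\preceq\nu_{j-1}$.*

Large connectivity is used only for the next estimate.

**Proposition 5.** *If $c\ge c_0(p)$, then $v_h\lesssim(h+1)^{-2}+(\ell-h+1)^{-2}$ for $0\le h\le\ell$.*

## IV. LIFETIME OF THE PLATEAU

Where the point-to-set correlation is flat, an average of the estimates of $\sigma_o$ made from different distances is a slow observable. Test functions weighted by distance appear in Ref. [10], and Ref. [14] uses the detectability lemma to relate lengths and gaps.

We need that lemma in the form of Ref. [15]. Let $\Pi$ be the product, in any order, of finitely many orthogonal projections $E_i$, each commuting with all but at most $\Delta$ of the others. Then
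$$\sum_i\|(1-E_i)\Pi f\|^2\le\Delta^2\big(\|f\|^2-\|\Pi f\|^2\big).\tag{3}$$

**Proposition 6.** *At any temperature, for $j\ge0$, $n\ge1$ and $t\ge1$,*
$$C(t)\ge Q_{j+n}-\frac Kn\sqrt{t\,(Q_j-Q_{j+n})}.$$

*Proof.* Let $M_h=\mathbb E(\sigma_o\mid\text{spins at distance }h+1)$. By the Markov property this is a reverse martingale, and $\|M_h\|^2=Q_h$. Set
$$f=\frac1n\sum_{h=j}^{j+n-1}M_h,\qquad \zeta=\frac1n\sqrt{Q_j-Q_{j+n}}.$$
Convexity gives $\|\sigma_o-f\|^2\le1-Q_{j+n}$.

Divide the spins of a sufficiently large ball into $2(p-1)$ classes, according to the parity of their distance and their position in the state they belong to. The root is given the first position. No two spins of a class interact. Let $\Pi_k$ be the product of the $E_i$ over class $k$.

If $h+1$ does not have the parity of the class, then $(1-\Pi_k)M_h=0$. If it does, then
$$(1-\Pi_k)M_h=(1-\Pi_k)(M_h-M_{h+1}),$$
which has squared norm at most $Q_h-Q_{h+1}$. Given the spins outside the class, these terms are centered and independent for different $h$. Hence $\|(1-\Pi_k)f\|\le\zeta$.

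Let $\Pi$ be the product of the $\Pi_k$. Applying them one at a time gives $\|\Pi f-f\|\lesssim\zeta$ and $\|f\|^2-\|\Pi f\|^2\lesssim\zeta^2$. By (3), $\mathcal D(\Pi f)\lesssim\zeta^2$. The variational formula for the resolvent then gives, for $s>0$,
$$\langle\sigma_o,(1-s\mathcal L)^{-1}\sigma_o\rangle\ge1-\|\sigma_o-\Pi f\|^2-s\mathcal D(\Pi f)\ge Q_{j+n}-K\zeta-Ks\zeta^2.$$
Since $(1+s\lambda)^{-1}\le e^{-t\lambda}+t/s$ for $\lambda\ge0$, the left side is at most $C(t)+t/s$. Choose $s=\sqrt t/\zeta$. ∎

*Proof of Theorem 2(i).* Take $j$ from Proposition 4(c). By part (b), there is $n\asymp\epsilon^{-1/2}$ such that $v_i\lesssim\epsilon$ for $j\le i\le j+n$. Since $v_\ell\gtrsim1$, this forces $\ell>n$.

Lemma 3 gives $Q_j-Q_{j+n}\lesssim\sqrt\epsilon$. Proposition 6 now yields the lower bound in (2), and integration yields $\tau\gtrsim\epsilon^{-3/2}$. Finally, $\ell\lesssim1/\epsilon$ follows from $v_h\gtrsim\epsilon$ and $\sum_hv_h\le1$. ∎

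## V. ADAPTIVE PINNING

### Maximal correlation

For finite random variables $X,Y$, let $\rho$ be their maximal correlation and put $\alpha(X,Y)=1-\rho^2$. This quantity is symmetric in $X$ and $Y$. It is the largest $\alpha\le1$ such that $\mathbb E\operatorname{Var}(f(X)\mid Y)\ge\alpha\operatorname{Var}f(X)$ for all $f$. We also use the affinity $\mathsf B(\pi,\pi')=\sum_y\sqrt{\pi(y)\pi'(y)}$.

Four facts will be needed.

**(M1)** For independent pairs $(X_k,Y_k)$, one has $\alpha((X_k),(Y_k))=\min_k\alpha(X_k,Y_k)$. This is Witsenhausen's theorem [16].

**(M2)** $\alpha((X_1,X_2),Y)\ge\alpha(X_1,Y)\min_x\alpha(X_2,Y\mid X_1=x)$. To see this, apply the variance inequality twice to a function of $Y$.

**(M3)** For every random variable $g$,
$$\operatorname{Var}g\le\frac2{\alpha(X,Y)}\big[\mathbb E\operatorname{Var}(g\mid X)+\mathbb E\operatorname{Var}(g\mid Y)\big].$$
Indeed, on centered functions the sum of the two conditional expectations has norm at most $1+\rho$, and $1-\rho\ge\alpha/2$.

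**(M4)** If $\pi_x$ is the law of $Y$ given $X=x$, then $\alpha(X,Y)\ge\min_{x,x'}\mathsf B(\pi_x,\pi_{x'})^2$. Indeed, let $l_x$ be the density of $\pi_x$ with respect to the law of $Y$. Then
$$\mathbb E\operatorname{Var}(f\mid Y)=\tfrac12\sum_{x,x'}\mathbb P(x)\mathbb P(x')\,(f(x)-f(x'))^2\,\mathbb E[l_xl_{x'}],$$
and $\mathbb E[l_xl_{x'}]\ge(\mathbb E\sqrt{l_xl_{x'}})^2$.

### Observations and their cost

Cut $\mathbb T_a$ after finitely many generations, and measure heights from the last one, which has height $0$. An *observation* is constructed from the bottom up.

At height $0$ we set $Y_a=\xi_a$. At positive height, let $U_a=(Y_{a'})_{a'}$ collect the observations of the children. A rule that depends only on $U_a$ decides whether to *pin* $a$. If $a$ is pinned then $Y_a=(U_a,\xi_a)$, and otherwise $Y_a=U_a$.

The *cost* of $Y_a$ is the least $\Gamma\ge1$ such that
$$E_s\operatorname{Var}_s(g\mid Y_a)\le\Gamma\sum_iE_s\operatorname{Var}_ig$$
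for $s=\pm$ and all functions $g$ on the cut tree. The sum is over the spins of positive height.

Suppose we condition on the configuration $X$ above some height. The subtrees hanging below are independent, and they remain independent given their own observations. If these observations have cost at most $\Gamma$, the Efron–Stein inequality gives
$$E_s\operatorname{Var}_s(g\mid X,\text{ observations of the subtrees})\le\Gamma\sum_iE_s\operatorname{Var}_ig.\tag{4}$$

**Lemma 7.** *If the observations of the children of $a$ have cost at most $\Gamma$, then $Y_a$ has cost at most $K\Gamma$.*

*Proof.* Pinning only lowers the expected conditional variance, so we may take $Y_a=U_a$. Given $U_a$, apply (M3) to $\xi_a$ and to the whole configuration below $a$. Given all other spins, each state of $a$ has probability $\gtrsim1$, so $\alpha\gtrsim1$. One of the two resulting terms is bounded by (4). The other is a variance over $p-1$ spins, which is bounded by a constant times the sum of their single-spin variances. ∎

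The same proof applies at the root, viewed as a state with one spin and $c$ children. Used alone, the lemma gives a cost $e^{O(H)}$ at height $H$, as in Ref. [8]. We now remove many generations at a time.

A *schedule* is a sequence $H=L_0>L_1>\dots>L_N=0$, with steps of length $r_i=L_i-L_{i+1}$. Each step is declared to be either a *single step*, with $r_i=1$, or a *block step*, with $4r_i\le L_i$. For a block step, put
$$\mu_i=q_{L_i-4r_i}-q_{L_i}+\frac1{r_i}.$$

**Proposition 8.** *Let $H\le\ell$ be large, and consider a schedule with $n$ block steps and $n'$ single steps. There is an observation of height $H$ whose message has a symmetric law $\preceq\nu_{H-1}$, and whose cost satisfies*
$$\log\Gamma\lesssim n'+\sum_{i\ {\rm block}}(r_i+n\log H)\,\mu_i.\tag{5}$$

The proof occupies the rest of this section.

### Construction

A *stage* $\omega$ is a set of block steps, and its *floor* is $k_\omega=\sum_{i\in\omega}r_i$. The *parent* of a nonempty stage $\hat\omega$ is $\omega=\hat\omega\setminus\{i\}$, where $i=\max\hat\omega$. The *band* of $\hat\omega$ is the set of heights in $(k_\omega+L_{i+1},\,k_\omega+L_i]$. Put
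$$\Sigma=(n+4)\log(4H),\qquad z_i=K_1(r_i+\Sigma)\mu_i,$$
where the constant $K_1$ is fixed below.

We define observations $Y_a^\omega$ for all stages at once, by induction on the height. The observation at each stage will determine the one at its parent.

For a nonempty stage $\hat\omega$, with $\omega$ and $i$ as above, write $Y_a,U_a$ for the observations at $\omega$ and $\hat Y_a,\hat U_a$ for those at $\hat\omega$. Define
$$D_a=1-\mathsf B\big(P_+(\hat Y_a\in\cdot\mid Y_a),\,P_-(\hat Y_a\in\cdot\mid Y_a)\big),\qquad W_a=\frac{K_0}H+\sum_{a'}D_{a'}.$$
Here $1/K_0$ is a lower bound for the $P$-probability of any state given all the spins below it. The variable $D_a$ measures how much new information the stage $\hat\omega$ gives about the parent spin.

Set $Z_a=0$ at height $k_\omega+L_{i+1}$. Inside the band, set
$$Z_a=W_a\,\mathbf 1\{a\text{ is not pinned at }\omega\}+\max_{a'}Z_{a'}.$$
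The variables $D_a,W_a,Z_a$ depend on $\hat\omega$, and they are functions of $Y_a$.

Let $\mathcal B_a$ be the event that $W_a+\max_{a'}Z_{a'}>z_i$ for some $\hat\omega$ whose band contains the height of $a$. This event is defined by objects of smaller height. We pin $a$ at a stage $\omega$ if at least one of the following holds:

1. its height is at most $k_\omega$;
2. it is pinned at the parent of $\omega$;
3. $P(\mathcal B_a\mid U_a^\omega)\ge H^{|\omega|-n}$.

Rule 2 preserves the nesting of the observations. Rule 3 has two consequences.

First, the event $W_a+\max_{a'}Z_{a'}>z_i$ is determined by $U_a$. When it occurs, the conditional probability in rule 3 equals one, so $a$ is pinned at $\omega$. By induction along the band,
$$Z_a\le z_i\quad\text{for every configuration.}\tag{6}$$

Second, suppose that $a$ is above the floor of $\hat\omega$ and is not pinned at $\omega$. Markov's inequality gives $P(a\text{ is pinned at }\hat\omega\mid U_a)\le1/H$. Consequently
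$$P(a\text{ is pinned at }\hat\omega\mid U_a,\xi_a)\le K_0/H.\tag{7}$$

The construction has a gauge symmetry. Multiply the spins of $\mathbb T_a$ by any configuration that satisfies all the plaquettes strictly below $a$. This map preserves or exchanges $P_+$ and $P_-$, and both cases occur. By induction, it leaves the pinning decisions and all the variables $D,W,Z$ unchanged.

It follows that all messages have symmetric laws, and that $D_a$ has the same law under $P_+$ and $P_-$. Therefore the variables $D_a$ of disjoint subtrees are independent.

### Estimates at one plaquette

Fix $\hat\omega$. If $a$ is pinned at $\omega$, then $D_a=0$.

Otherwise let $\pi_x$ be the law of $\hat Y_a$ given $U_a$ and $\xi_a=x$. With $m=E_P(S_a\mid U_a)$, the laws $P_\pm(\xi_a\in\cdot\mid U_a)$ are at total variation distance
$$\frac{\theta(1-m^2)}{1-\theta^2m^2}\le\theta.$$
Couple them optimally. Joint convexity of $1-\mathsf B$ gives
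$$D_a\le\theta\max_{x,x'}\big(1-\mathsf B(\pi_x,\pi_{x'})\big)\le\theta.$$

Now let $a$ also be above the floor of $\hat\omega$. Given $U_a$ and $\xi_a$, the observations $\hat Y_{a'}$ are independent. Affinities multiply over independent variables, and by (7) a new pin at $a$ lowers the affinity by at most $K_0/H$. For large $H$ we obtain
$$\mathsf B(\pi_x,\pi_{x'})\ge\prod_{a'}(1-D_{a'})-\frac{K_0}H\ge\max\Big\{1-W_a,\ \tfrac12(1-\theta)^b\Big\}.$$
Together with (M4), this gives
$$D_a\le\theta W_a,\qquad\alpha(\xi_a,\hat Y_a\mid Y_a)\ge e^{-KW_a}\tag{8}$$
under either $P_s$. If $a$ is pinned at $\omega$, the first inequality is trivial and the second $\alpha$ equals one.

For $a$ in the band, let $X_a$ list the states of $\mathbb T_a$ that lie in the band. We claim that
$$\alpha(X_a,\hat Y_a\mid Y_a)\ge e^{-KZ_a}.\tag{9}$$
Apply (M2) with $X_1=\xi_a$, and bound the first factor by (8). Given $\xi_a$ and $Y_a$, the variables $\hat Y_a$ and $\hat U_a$ determine each other, and the pairs $(X_{a'},\hat Y_{a'})$ are independent. So (M1) bounds the second factor, and (9) follows by induction. The induction starts just below the band, where $X_a$ is empty.

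### Pins are rare

We prove by induction on the height that, at every stage, a plaquette above the floor is pinned with probability at most $H^{-4}$. Assume this at all heights below that of $a$. Fix a stage $\hat\omega$ whose band contains the height of $a$.

*Means.* Let $w$ be a descendant of $a$ at height $k_\omega+j$, with $j\ge L_i-2r_i$. It is above the floor of $\hat\omega$. Let $u,\hat u$ be its messages at the two stages.

Given $Y_w$, the laws of $\hat Y_w$ under $P_\pm$ have densities $(1\pm\hat u)/(1\pm u)$ with respect to its law under $P$. Hence $D_w\lesssim E_P[(\hat u-u)^2\mid Y_w]$.

Proposition 4(e), with heights measured from the floor of $\hat\omega$, gives $E_P\hat u^2\le\theta^2q_{j-r_i-1}$. Since $Y_w$ contains the floor of $\omega$, we also have $E_Pu^2\ge\theta^2q_j$. As $u=E_P(\hat u\mid Y_w)$, we conclude that
$$E_PD_w\lesssim q_{j-r_i-1}-q_j\le\mu_i.\tag{10}$$

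*Exponential moments.* Let $\kappa=\sqrt\theta<1$. For $x\ge0$,
$$e^{\kappa x}\le1+Kx+\frac{e^x}{10b}.$$
Suppose that the children of $w$ satisfy (10) and $E_Pe^{D/y}\le2$, for some $y\ge K_2\mu_i$. By (8), independence and $1/H\le\mu_i$,
$$E_Pe^{D_w/(\kappa y)}\le E_Pe^{\kappa W_w/y}\le e^{K_0/K_2}\Big(1+\frac K{K_2}+\frac1{5b}\Big)^b\le2,$$
provided the constant $K_2$ is large.

So an admissible scale $y$ at one height gives the admissible scale $\kappa\max(y,K_2\mu_i)$ at the next. Start at $j=L_i-2r_i$ with $y=2$, which is allowed because $D\le1$. Since $\kappa^{r_i}\lesssim1/r_i\le\mu_i$, there is a constant $K_3$ such that
$$E_Pe^{D_w/(K_3\mu_i)}\le2\qquad\text{whenever }j\ge L_{i+1}.\tag{11}$$

*Paths.* The quantity $W_a+\max_{a'}Z_{a'}$ is at most the largest sum of $W$ along a path from $a$ to the bottom of the band. There are at most $b^{r_i}$ such paths. For each of them, (8) gives
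$$(1-\theta)\sum_{w\in\text{path}}W_w\le K_0+\sum_{w\ \text{off path}}D_w.$$
The last sum is over the children of plaquettes of the path that are not themselves on it. It has at most $br_i$ independent terms, all satisfying (11). It therefore exceeds $K_3\mu_ix$ with probability at most $2^{br_i}e^{-x}$.

Take $x=\Sigma+r_i\log(b2^b)$. The constants obtained so far do not depend on $K_1$, and $r_i\mu_i\ge1$. We can thus fix $K_1$ so that
$$P\big(W_a+\max_{a'}Z_{a'}>z_i\big)\le e^{-\Sigma}.$$
Summing over the stages gives $P(\mathcal B_a)\le2^ne^{-\Sigma}$.

A pin above the floor must come from rule 3, at the given stage or at one of its ancestors. By Markov's inequality, its probability is at most
$$(n+1)H^n2^ne^{-\Sigma}\le H^{-4}.$$
This closes the induction. By Proposition 4(e), the message of $Y_a^\emptyset$ at height $H$ has law $\preceq\nu_{H-1}$.

### The cost

Let $\Gamma_i$ be the largest cost of $Y_a^\omega$ at height $k_\omega+L_i$, over all stages $\omega$ made of steps smaller than $i$. Then $\Gamma_N=1$, because everything at or below the floor is pinned. For a single step, Lemma 7 gives $\Gamma_i\le K\Gamma_{i+1}$.

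For a block step, take $\hat\omega=\omega\cup\{i\}$ and apply (M3) conditionally on $Y_a$. By (6) and (9),
$$E_s\operatorname{Var}_s(g\mid Y_a)\le2e^{Kz_i}\Big[E_s\operatorname{Var}_s(g\mid X_a,Y_a)+E_s\operatorname{Var}_s(g\mid\hat Y_a)\Big].$$
The first term is controlled by (4), applied to the subtrees of height $k_\omega+L_{i+1}$. The second is controlled directly by $\Gamma_{i+1}$, because $k_\omega+L_i=k_{\hat\omega}+L_{i+1}$.

Hence $\Gamma_i\le4e^{Kz_i}\Gamma_{i+1}$. Multiplying over the steps shows that $Y_a^\emptyset$ satisfies (5). This proves Proposition 8. ∎

## VI. FROM THE STATIC LENGTH TO THE RELAXATION TIME

We first pass from one finite observation to the infinite system. The variance decomposition follows Refs. [9,17].

**Lemma 9.** *Suppose that an observation of height $\ell$ has cost $\Gamma$ and a symmetric message law $\preceq\nu_{\ell-1}$. Then $\tau_{\rm rel}\le\Gamma\ell^K$.*

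*Proof.* Add $\lceil2\log_2\ell\rceil+1$ generations on top, without pins, and call the new height $R$. By Lemmas 3 and 7, the new observation has cost at most $\Gamma\ell^K$, and its message satisfies $E_Pu^2\le\ell^{-2}$.

On the infinite tree we also reveal all spins below height $0$. They can be generated from the states at height $0$ and independent noise. Conditioning on this noise changes neither the message nor the cost.

Let $\mathcal F_k$ be generated by the spins within distance $k$ of $o$, with $\mathcal F_{-1}$ trivial. Let $\mathcal G_k$ be generated by $\mathcal F_{k-1}$ and the observations of all plaquettes whose parent spin is at distance $k$. For a local function $g$, put
$$\Delta_k=\mathbb E(g\mid\mathcal F_k)-\mathbb E(g\mid\mathcal F_{k-1}).$$
Lemma 7 and (4) give
$$\mathbb E\operatorname{Var}(g\mid\mathcal G_k)\le\Gamma\ell^K\sum_{i:\ k\le{\rm dist}(o,i)\le k+R}\mathbb E\operatorname{Var}_ig.$$

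The laws of one observation under $P_+$ and $P_-$ have affinity $E_P\sqrt{1-u^2}\ge1-\ell^{-2}$. Applying (M4) and (M1) given $\mathcal F_{k-1}$, we find
$$\|\mathbb E(\Delta_k\mid\mathcal G_k)\|^2\lesssim\ell^{-2}\|\Delta_k\|^2.$$
Moreover, $\mathbb E(\Delta_k\mid\mathcal G_k)$ is $\mathcal F_{k+R+1}$-measurable and has zero mean given $\mathcal F_{k-1}$.

In the identity $\|\Delta_k\|^2=\langle g,\Delta_k\rangle$, split $\Delta_k$ into this conditional expectation and the remainder. The Cauchy–Schwarz inequality yields
$$\|\Delta_k\|^2\le2\,\mathbb E\operatorname{Var}(g\mid\mathcal G_k)+K\ell^{-2}\sum_{j=k}^{k+R+1}\|\Delta_j\|^2.$$
Sum over $k\ge0$. Since $R\lesssim\ell$ and $\ell$ is large, the last terms contribute at most $\frac12\operatorname{Var}g$. The lemma follows. ∎

*Proof of Theorem 2(ii).* Take $H=\ell$ and $r=\lceil\sqrt{H\log H}\rceil$. Use block steps of length $r$ while $L_i\ge4r$, and single steps afterwards. Then $n'<4r$ and $n\log H\le r$. Each increment $v_h$ enters at most four of the $\mu_i$, so $\sum_i\mu_i\le5$. Proposition 8 gives $\log\Gamma\lesssim r$, and Lemma 9 concludes the proof. ∎

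*Proof of Theorem 2(iii).* The hypothesis and Proposition 4(d) give
$$\#\{h<\ell:v_h\ge x\}\lesssim x^{-1/2}\qquad(0<x\le1).\tag{12}$$
For $x$ bounded away from zero, this follows simply from $\sum_hv_h\le1$.

Fix any large $H\le\ell$. For $L\le H$, let $r(L)$ be the largest integer $r\le L/4$ such that $v_h\le r^{-2}$ for all $h\in[L-4r,L)$. Set $r(L)=0$ if $L<4$.

We claim that, for every integer $R\ge1$, the set $\{L\le H:r(L)<R\}$ is covered by a bounded number of intervals of length $6R$.

Call $i<\ell$ *large* if $v_i>R^{-2}$. If $i$ is large, Proposition 4(b) gives $v_j\gtrsim R^{-2}$ for all nonnegative $j\in(i-R,i]$. By (12), any set of large indices with mutual distances at least $R$ then has bounded size. On the other hand, $r(L)<R$ implies that $L<4R$ or that $[L-4R,L)$ contains a large index. This proves the claim.

Now start at $H$. From height $L$, make a block step of length $r(L)$ if $r(L)\ge\log H$, and a single step otherwise. By the claim, $n'\lesssim\log H$, and only a bounded number of block steps have their length in any given range $[R,2R)$. Therefore
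$$n\lesssim\log H,\qquad\sum_{i\ {\rm block}}\frac1{r_i}\lesssim\frac1{\log H},\qquad\mu_i\le\frac5{r_i}.$$
Inserting these bounds in (5) gives, for a constant $z$,
$$\Gamma\le H^z\qquad\text{for all large }H\le\ell.\tag{13}$$
Take $H=\ell$ and apply Lemma 9. ∎

*Proof of Theorem 1.* Propositions 4(a) and 5, at $h=\lfloor\ell/2\rfloor$, give $\epsilon\lesssim\ell^{-2}$. Thus Theorem 2 gives (1) and the lower bound in (2), and (13) is available.

Let $\epsilon\downarrow0$ at fixed $h$ in the same two propositions. We obtain $v_h(T_{\rm d})\asymp(h+1)^{-2}$, and hence
$$Q_h(T_{\rm d})-q_{\rm EA}\asymp(h+1)^{-1}.\tag{14}$$
At $T_{\rm d}$, Proposition 6 with $j=n$ gives $C(t)-q_{\rm EA}\ge1/(Kn)-K\sqrt{t/n^3}$. Taking $n$ to be a large multiple of $t$ proves the lower bound at $T_{\rm d}$.

For the upper bound in (2), let $H$ be large. Use (13) at height $\min(H,\ell)$, and add a fixed number $j_0\ge1$ of generations without pins. We choose $j_0$ so that $Q_{\ell-1+j_0}\le q_{\rm EA}$.

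Let $Y$ collect these observations for the $c$ plaquettes containing $o$, together with all deeper spins. The correlation $Q_h$ decreases with $T$ (Appendix A). Therefore (14) and Lemmas 3 and 7 give
$$\|\mathbb E(\sigma_o\mid Y)\|^2\le q_{\rm EA}+\frac KH,\qquad\mathbb E\operatorname{Var}(g\mid Y)\lesssim H^z\mathcal D(g).$$

Take $g=e^{t\mathcal L}\sigma_o$. Then $\mathcal D(g)\le1/t$ and $\|g\|^2=C(2t)\le C(t)$. Splitting $g$ into $\mathbb E(g\mid Y)$ and the remainder, we find
$$C(t)=\langle\sigma_o,g\rangle\le\frac12\Big(q_{\rm EA}+\frac KH\Big)+\frac12C(t)+K\sqrt{H^z/t}.$$
The choice $H\asymp t^{1/(z+2)}$ proves (2) with $\gamma'=1/(z+2)$. At fixed $t$, the function $C(t)$ is continuous in $T$, so the bound also holds at $T_{\rm d}$. ∎

## VII. CONCLUSIONS

For every $p\ge3$ and every sufficiently large fixed connectivity, the equilibrium dynamics of the diluted $p$-spin model relaxes in two steps, and its relaxation time lies between two powers of $T-T_{\rm d}$. The proof uses no closure of the master equation.

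The mechanism can be read from (5). Where the point-to-set correlation decreases by $v$ per generation, about $v^{-1/2}$ generations can be removed at a bounded cost. If $\ell\asymp\epsilon^{-1/2}$, then $O(\log\ell)$ such steps cross the whole plateau.

Three questions remain open here. We have not determined the exponent, only that the divergence is at least as fast as $\epsilon^{-3/2}$ and at most polynomial. For small connectivities, including $p=c=3$, the polynomial upper bound still rests on the static law $\ell=O(\epsilon^{-1/2})$. Finally, the time scale fitted in Ref. [6] concerns a quench. Our results support its algebraic form, and the fitted value $\gamma=2$ lies above the equilibrium bound $3/2$, but they do not cover the out-of-equilibrium process itself.

## Appendix A: Estimates for the broadcasting process

### The recursion

Let $\langle\cdot\rangle$ be the uniform average over $\xi_a$, and put
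$$\mathcal Z=\Big\langle\prod_{a'}(1+s_{a'}u_{a'})\Big\rangle,\qquad\mathcal N=\Big\langle S_a\prod_{a'}(1+s_{a'}u_{a'})\Big\rangle.$$
If the children send messages of symmetric law $\nu$, their joint law is $\mathcal Z\,\mathrm d\nu^{\otimes b}$. The outgoing message is $\theta\mathcal N/\mathcal Z$, and its law is $\mathcal R\nu$. By symmetry, $I_\nu(x)=\int u^2(1+xu)^{-1}\mathrm d\nu$. Hence
$$I_{\mathcal R\nu}(x)=\int\frac{\theta^2\mathcal N^2}{\mathcal Z+x\theta\mathcal N}\,\mathrm d\nu^{\otimes b}.\tag{A1}$$

Similarly, a spin that receives $k$ messages has mean squared magnetization
$$Q^{(k)}(\nu)=\int\frac{(\mathcal Z_+-\mathcal Z_-)^2}{2(\mathcal Z_++\mathcal Z_-)}\,\mathrm d\nu^{\otimes k},\qquad\mathcal Z_\pm=\prod_{i=1}^k(1\pm u_i).\tag{A2}$$
We have $Q=Q^{(c)}$ and $q_{h+1}=Q^{(d)}(\nu_h)^{p-1}$.

As a function of one variable $u$, each integrand is a positive multiple of $(A+Bu)^2/(1+yu)$ with $|y|\le1$. This equals an affine function plus $(B-Ay)^2u^2/(1+yu)$. Replacing the factors of the product measure one at a time shows that $\mathcal R$ and $Q^{(k)}$ are increasing for $\preceq$.

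For $\theta'\ge\theta$, the definition of $I$ gives
$$I_{\mathcal R_{\theta'}\nu}\ge(\theta'/\theta)^2I_{\mathcal R_\theta\nu}.\tag{A3}$$
So $\nu_h$, $q_h$ and $Q_h$ increase with $\theta$.

For messages in $[-\theta_{\rm d},\theta_{\rm d}]$, the integrands have uniformly bounded derivatives of any fixed order. In particular, $I_{\mathcal R_\theta\nu}$ is Lipschitz in $\theta$, and Lipschitz in $\nu$ for the total variation distance.

### The transition and the proof of Lemma 3

Let $\beta_h=\int\sqrt{1-u^2}\,\mathrm d\nu_h$. The magnetization $M$ of a spin that receives $k$ messages satisfies $\mathbb E\sqrt{1-M^2}=\beta_h^k$. It follows that
$$\beta_{h+1}\le\sqrt{1-\theta^2}+(p-1)\beta_h^d.$$
Since $d\ge2$, the sequence $\beta_h$ stays small when $\theta$ is close to one. Thus $T_{\rm d}>0$.

Using $M^2\le2(1-\sqrt{1-M^2})$ for the upper bound, and keeping only one message for the lower bound, we also get
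$$\theta^2q_h\le Q^{(k)}(\nu_h)\le2k\theta^2q_h,\qquad(\theta^2q_h)^{p-1}\le q_{h+1}\le(2d\theta^2q_h)^2.\tag{A4}$$
Thus $T_{\rm d}<\infty$. Moreover, $q_h\le\bar q$ implies $q_{h+1}\le q_h/2$ whenever $\theta^4\le2\theta_{\rm d}^4$.

If $q_h\le\bar q$ held at $T_{\rm d}$, continuity would give $q_{h+1}<\bar q$ slightly below $T_{\rm d}$. The correlation would then tend to zero there, which is impossible. So $q_h(T_{\rm d})>\bar q$ for all $h$, and $\ell\to\infty$ as $\epsilon\downarrow0$. The last assertions of Lemma 3 follow from (A4) and from $q_1(T_{\rm d})<1$.

The messages form a reverse martingale. Taylor's formula therefore shows that, for $k\le i$,
$$\tfrac12\theta^2(q_k-q_i)\min f''\le\int f\,\mathrm d(\nu_k-\nu_i)\le\tfrac12\theta^2(q_k-q_i)\max f''.\tag{A5}$$
The function $u^2/(1-x^2u^2)$ has second derivative $\asymp1$. So does the integrand of (A2), in each variable. Hence
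$$I_h-I_{h+1}\asymp Q^{(k)}(\nu_h)-Q^{(k)}(\nu_{h+1})\asymp v_h\qquad(k=c,d).$$
The comparisons between $v_{h+1}$ and $v_h$, and their positivity, now follow from $q_{h+1}=Q^{(d)}(\nu_h)^{p-1}$ and (A4). ∎

We need one more estimate. For $k\le i$ and $0\le\lambda\le1$,
$$I_{\mathcal R((1-\lambda)\nu_i+\lambda\nu_k)}\le(1-\lambda)I_{i+1}+\lambda I_{k+1}+K\lambda(q_k-q_i)^2.\tag{A6}$$
Indeed, by (A1), the second derivative in $\lambda$ of the left side is a sum of integrals with two factors $\nu_k-\nu_i$. Applying (A5) to both factors bounds it by $K(q_k-q_i)^2$ in absolute value.

### Proof of Proposition 4

Fix $k$. For $i\ge k$, put
$$\psi_i=q_k-q_{i+1},\qquad\lambda_i=\max_x\frac{I_i(x)-I_{i+1}(x)}{I_k(x)-I_{i+1}(x)}\asymp\frac{v_i}{\psi_i}.$$
Then $\nu_i\preceq(1-\lambda_i)\nu_{i+1}+\lambda_i\nu_k$. Applying $\mathcal R$ and (A6) gives
$$I_{i+1}-I_{i+2}\le\lambda_i\big(I_{k+1}-I_{i+2}+K\psi_i^2\big).$$
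Divide by $I_k-I_{i+2}\asymp\psi_{i+1}\asymp\psi_i$. The result is
$$\lambda_{i+1}\le\lambda_i\Big(1+K\psi_i-\frac{v_k}{K\psi_i}\Big).\tag{A7}$$

**(b)** We may assume that $\delta=\sqrt{v_j}$ is small. Let $k<j$ be the largest index with $q_k-q_{j+1}\ge\delta$. It exists because $v_0\gtrsim1$. Since $v_k\lesssim v_{k+1}$, we have $\psi_j\asymp\delta$ and $\lambda_j\asymp\delta$.

As long as $i-j\le1/\delta$ and $\psi_{i-1}\le2\psi_j$, inequality (A7) gives $\lambda_i\lesssim\delta$, and hence $v_i\lesssim\delta^2$. With increments of this size, $\psi_i$ needs at least $1/(K\delta)$ steps to double. This proves (b).

**(a)** We first show that, for $k\le j\le\ell$,
$$v_k\lesssim(q_k-q_{j+1})^2+v_j.\tag{A8}$$
Suppose instead that $v_k\ge A(\psi_j^2+v_j)$ for a very large constant $A$. As long as $\psi_{i-1}\le2\psi_j$, inequality (A7) gives
$$v_i\lesssim v_j\big(1-v_k/(K\psi_j)\big)^{i-j}.$$
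These increments sum to at most $Kv_j\psi_j/v_k\le K\psi_j/A$. The condition on $\psi_i$ therefore persists forever, and $\lim_iq_i\ge q_{j+1}-K/A>0$. This contradicts $T>T_{\rm d}$ and proves (A8).

If $\delta=\sqrt{v_j}$ is small, choose $k$ as in (b). By (A8), all the increments $v_k,\dots,v_j$ are $\lesssim\delta^2$, while their sum is at least $\delta$. Hence $j+1\gtrsim1/\delta$, which is the first assertion.

For the second, let $\theta'=(\theta+\theta_{\rm d})/2$. If $\mathcal R_{\theta'}\nu_j\succeq\nu_j$, monotonicity would keep the whole orbit at $\theta'$ above $\nu_j$. This is impossible because $\theta'<\theta_{\rm d}$. By (A3), there is then an $x$ with
$$(\theta'/\theta)^2I_{j+1}(x)<I_j(x)\le I_{j+1}(x)+Kv_j.$$
Since $I_{j+1}\gtrsim1$, we conclude that $v_j\gtrsim\epsilon$.

**(c)** Let $\nu_*$ be the limit of $\nu_h$ at $T_{\rm d}$. It exists by martingale convergence, it is a fixed point of $\mathcal R_{\theta_{\rm d}}$, and $Q(\nu_*)=q_{\rm EA}$.

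For small $\epsilon$ we have $\nu_0\succeq\nu_*$. Let $h$ be the last index with $\nu_h\succeq\nu_*$. Comparing second moments shows that $h<\ell$.

Monotonicity and the Lipschitz bounds give $I_{h+1}\ge I_{\nu_*}-K\epsilon$. Thus $\nu_{h+1}$ dominates the mixture of $\nu_*$ with a mass $O(\epsilon)$ at zero. Applying $\mathcal R$ again gives $I_{h+2}\ge I_{\nu_*}-K\epsilon$.

But $I_{h+1}(x)<I_{\nu_*}(x)$ for some $x$. Hence $v_{h+1}\lesssim\epsilon$, and also $v_h\lesssim\epsilon$. Since $Q_h\ge q_{\rm EA}$, the index $j=h+1$ has the required properties.

**(d)** Use primes for the temperature $T+\delta$. Let $h_1<h_2<\dots$ be the indices in question, with the constant $K$ taken large. The loss $O(\delta)$ caused by the change of temperature is then absorbed by one step across any of these indices.

By induction, using $h_{2j+3}\ge h_{2j+1}+2$, we obtain $\nu'_j\succeq\nu_{h_{2j+1}+1}$. If there were $2\ell'+2$ such indices below $\ell$, this would give $q'_{\ell'}>\bar q$, a contradiction.

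**(e)** We show that $\tilde\nu_h\preceq(1-\eta_h)\nu_h+\eta_h\nu_{h-1}$ for $1\le h\le j$, with $\eta_h\le1$. This holds for $h=1$ with $\eta_1\lesssim H^{-4}$. By (A6) and $v_{h-1}\lesssim v_h$, it propagates with
$$\eta_{h+1}=\eta_h(1+Kv_{h-1})+\frac{KH^{-4}}{v_h}.$$
Part (a) gives $v_h\gtrsim H^{-2}$, and $\sum_hv_h\le1$. Thus $\eta_h\lesssim1/H$, which is less than one for large $H$. ∎

## Appendix B: Large connectivity

We prove Proposition 5. In this appendix constants depend only on $p$. We take $d$ large, and then $\epsilon$ small depending on $d$.

### The Gaussian recursion

Let $G$ be a standard Gaussian variable, and put
$$F(s)=\mathbb E\tanh^2(s+\sqrt sG),\qquad\kappa(s)=\frac{sF'(s)}{F(s)}.$$
We claim that $\kappa>1/2$ on $(0,0.8]$ and that $\kappa'<0$ on $[0.8,\infty)$.

A change of measure and the Fourier transform of $\operatorname{sech}$ give
$$1-F(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sG)=\frac12\int\operatorname{sech}(\pi y/2)\,e^{-s(1+y^2)/2}\,\mathrm dy.$$
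Let $\langle\cdot\rangle_s$ be the average with this weight. Integration by parts gives
$$1=\big\langle sy^2+\tfrac\pi2y\tanh(\pi y/2)\big\rangle_s\le(s+\tfrac52)\langle y^2\rangle_s.$$
Therefore
$$\varrho:=\frac{F'}{1-F}\ge\frac12+\frac1{2s+5},\qquad-\frac{F''}{F'}\ge\varrho,\qquad\frac1{1-F}\le w(s):=e^{s/2}\sqrt{1+s}.$$
The second inequality is Cauchy–Schwarz, and the third uses $\operatorname{sech}x\ge e^{-x^2/2}$. In particular $F(s)\le s$. The function $w$ is convex, $w(0)=1$, and $2<w(0.8)<2.01$.

For $s\le0.8$ we obtain
$$\kappa\ge\frac{\varrho s}{w-1}\ge0.65\cdot\frac{0.8}{1.01}>\frac12.$$
For $s\ge0.8$ we have $(1-1/w)'\le1/2$. Hence $F\le s/2+0.11$, while $s\varrho\ge s/2+0.12$. So $s\varrho>F$, which gives $\kappa>1-F$ and
$$s\kappa'/\kappa=1-\kappa+sF''/F'<F-s\varrho<0.$$
This proves the claim.

The function $s/F(s)^{p-1}$ diverges at $0$ and at $\infty$, and its critical points solve $\kappa=1/(p-1)\le1/2$. By the claim it has a unique minimum, which is nondegenerate. Call its value $\Lambda_*$, and put $g_\Lambda(x)=F(\Lambda x)^{p-1}$.

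Then $g_{\Lambda_*}(x)<x$ on $(0,1]$, except at one point $x_*<1$. At that point $g_{\Lambda_*}(x_*)=x_*$ and $g_{\Lambda_*}''(x_*)<0$. The bound $F(s)\le s$ gives $x_*\ge\Lambda_*^{-2}$.

### The recursion at finite connectivity

Let $\Lambda=d\theta^2\in[\Lambda_*/2,2\Lambda_*]$. Describe a symmetric message $u=\theta m$ by its moments $y_k=\mathbb Em^{2k}$, $k\ge1$. These sequences form a convex set, on which we use the supremum norm. The recursion becomes
$$\Phi_k(y)=\big(\mathcal A_y^df_k(0)\big)^{p-1},$$
where $f_k=\tanh^{2k}$ and $\mathcal A_yf(z)=\mathbb E[(1+u)f(z+\operatorname{artanh}u)]$.

All the $f_k$ are bounded by one on the strip $|\operatorname{Im}z|<\pi/4$. Expanding in $u$ gives
$$\mathcal A_y=1+\sum_{j\ge1}\theta^{2j}y_j\mathcal M_j,\qquad\mathcal M_1f=f'+\tfrac12f''.$$
By Cauchy's estimate on $|u|=1/8$, the operator $\mathcal M_j$ has norm at most $2\cdot64^j$ when the half-width of the strip is reduced by $\pi/16$. All these operators commute, and $\mathcal A_y$ is a contraction on every strip. Hence the derivative of $\mathcal A_y$ in a direction $\eta$ is $\theta^2\eta_1\mathcal M_1+O(\|\eta\|/d^2)$.

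On the real line, $\mathcal A_y$ and $e^{\theta^2y_1\mathcal M_1}$ are commuting Markov operators. They differ by $O(d^{-2})$ on functions that are analytic and bounded in a strip of half-width $\pi/8$. Telescoping gives $\mathcal A_y^{d-i}=e^{\Lambda y_1\mathcal M_1}+O(1/d)$ on such functions, for $i=0,1,2$.

Put $\mathbf g_k(x)=(e^{\Lambda x\mathcal M_1}f_k(0))^{p-1}$. Then $\mathbf g_1=g_\Lambda$, and the first two derivatives of $\mathbf g_k$ are bounded uniformly in $k$. Differentiating $\mathcal A_y^d$ at most twice, we obtain
$$\begin{aligned}\Phi(y)&=\mathbf g(y_1)+O(1/d),\\ \Phi'(y)\eta&=\mathbf g'(y_1)\,\eta_1+O(\|\eta\|/d),\\ \Phi''(y)[\eta,\tilde\eta]&=\mathbf g''(y_1)\,\eta_1\tilde\eta_1+O(\|\eta\|\|\tilde\eta\|/d).\end{aligned}\tag{B1}$$

In particular, $q_{h+1}=g_\Lambda(q_h)+O(1/d)$. For fixed $\Lambda>\Lambda_*$ and large $d$, the orbit stays above $x_*$. For fixed $\Lambda<\Lambda_*$, it reaches the region where (A4) drives it to zero.

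Thus $d\theta_{\rm d}^2\to\Lambda_*$ and $\bar q\to(4\Lambda_*)^{-2}<x_*$. We may therefore assume that $\Lambda$ is as close to $\Lambda_*$ as we wish. We also have $q_h\gtrsim1$ for $h\le\ell+1$.

### Passage through the bottleneck

Let $y^h$ be the moment sequence at height $h$, and put
$$\eta^h=\frac{y^h-y^{h+1}}{v_h},\qquad\lambda_h=\frac{v_{h+1}}{v_h}.$$
Let $J_h$ be the average of $\Phi'$ over the segment from $y^{h+1}$ to $y^h$. Then $\eta_1^h=1$ and $J_h\eta^h=\lambda_h\eta^{h+1}$.

The derivative $g_\Lambda'$ is bounded below on the relevant range, and $\|\eta^0\|\lesssim1$. Induction with (B1) gives $\|\eta^h\|\lesssim1$ and $\lambda_h\asymp1$ for $h\le\ell$. Consequently $\|J_h-J_{h-1}\|\lesssim v_h$.

The first coordinate of $\eta^h-\eta^{h-1}$ vanishes. By (B1),
$$\lambda_h\eta^{h+1}-\lambda_{h-1}\eta^h=(J_h-J_{h-1})\eta^h+O\big(\|\eta^h-\eta^{h-1}\|/d\big).\tag{B2}$$
It follows that $\|\eta^{h+1}-\eta^h\|\le Kv_h+(K/d)\|\eta^h-\eta^{h-1}\|$. For large $d$, another induction gives $\|\eta^{h+1}-\eta^h\|\lesssim v_h$.

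Choose a fixed small interval $V$ around $x_*$ on which $-g_\Lambda''\gtrsim1$. Suppose that $q_{h-1}$ and $q_{h+1}$ lie in $V$. The first coordinate of (B2), together with the last line of (B1), gives $\lambda_h-\lambda_{h-1}\gtrsim v_h$. Equivalently,
$$\log v_{h+1}-2\log v_h+\log v_{h-1}\gtrsim v_h.\tag{B3}$$

If $h\le\ell$ and $q_h\notin V$, then $v_h\gtrsim1$, so there are boundedly many such indices. The remaining indices form an interval $[h_1,h_2]$, with $h_1$ and $\ell-h_2$ bounded. On this interval, set
$$\phi_h=\Big(\frac1{h-h_1+1}+\frac1{h_2-h+1}\Big)^2.$$
At interior points, the second difference of $\log\phi_h$ equals
$$-2\log\big(1-(h-h_1+1)^{-2}\big)-2\log\big(1-(h_2-h+1)^{-2}\big)\le3\phi_h.$$

Consider a point where $v_h/\phi_h$ is largest. If it is an endpoint, the ratio is at most one. If it is interior, the second difference of $\log v_h$ there is at most that of $\log\phi_h$, and (B3) gives $v_h\lesssim\phi_h$. In both cases $v_h\lesssim\phi_h$ on the whole interval. This proves Proposition 5. ∎
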